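\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\vthe}{\boldsymbol{\theta}}
\newcommand{\vgamma}{\boldsymbol{\gamma}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\MTSS}{\texttt{MTSS}}
\DeclareMathOperator{\diag}{diag}

\title{Meta Thompson Sampling in Semi-Bandits:\\ A One-Determinant Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wan, Ge and Song bound the Bayes regret of meta Thompson sampling by $\tilde O(K\sqrt{Td}+\sqrt{NTK})$ in semi-bandits with $N$ items, $d$ features, at most $K$ items per round and $T$ rounds. In this paper, we prove their explicit bound in about one page. The proof rests on a single determinant, which factorizes exactly into an item part and a feature part. It needs no mutual information, confidence set, variance decomposition or posterior of the meta parameter. It also removes an additive term from the bound and the dependence on $T$ from its leading constant.
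\end{abstract}

\section{Introduction}

A bandit algorithm that faces many items can learn faster by sharing information through their features. \citet{wan} do this with a Bayesian hierarchical model and an algorithm named Meta Thompson Sampling for Structured bandits (\MTSS). Their main guarantee, Theorem~2 of their paper, concerns semi-bandits under a linear mixed model. It charges $\tilde O(K\sqrt{Td})$ for learning the shared parameter and $\tilde O(\sqrt{NTK})$ for learning the individual items.

The difficulty is that $K$ correlated items are chosen before any of them is observed. The usual determinant argument pays for this with an extra $\sqrt K$ in the regret. The theorem allows that factor in the first term but not in the second, so the two sources of uncertainty must be separated. Earlier hierarchical analyses separate them probabilistically, by computing a posterior at each level of the model and bounding the levels one at a time.

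\textbf{Contribution.}
First, we show that the separation follows from one algebraic identity. After the shared parameter is integrated out, the usual determinant is a product $PG$, where $P$ has one factor per item and $G$ is a $d\times d$ determinant. Simultaneous pulls do not interact in $P$, so only $G$ pays for them, and the single potential $PG^K$ controls all the posterior variances.

Second, together with a known reduction from regret to posterior variances, which we prove in full, this gives the theorem under its original assumptions and with a smaller constant. Appendices~\ref{app:prelim}--\ref{app:lemmas} contain the entire argument.

\section{Setup and Existing Approaches}

Each item $i\in[N]=\{1,\dots,N\}$ has a known feature vector $\vx_i\in\mathbb R^d$; if the features are random, we condition on them. In round $t$ the agent picks $A_t$ from a nonempty family $\mA\subseteq\{A\subseteq[N]:|A|\le K\}$ and observes $Y_{i,t}$ for each $i\in A_t$. The model is
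\begin{equation}\label{eq:model}
\vgamma\sim\normal(\boldsymbol\mu_{\vgamma},\Sigma_{\vgamma}),\qquad
\theta_i=\vx_i^\top\vgamma+u_i,\qquad
Y_{i,t}=\theta_i+\varepsilon_{i,t},
\end{equation}
where $u_i\sim\normal(0,\sigma_1^2)$ and $\varepsilon_{i,t}\sim\normal(0,\sigma_2^2)$ are independent of one another and of $\vgamma$, and $\sigma_1,\sigma_2>0$. The Bayes regret is
\[
BR(T)=\E\sum_{t=1}^T\Big[\max_{A\in\mA}\sum_{i\in A}\theta_i-\sum_{i\in A_t}\theta_i\Big].
\]

Let $\mH_t$ collect the actions and observations before round $t$. \MTSS{} draws $\tilde\vgamma$ from $\mathbb P(\vgamma\mid\mH_t)$, draws $\tilde\vthe_t$ from $\mathbb P(\vthe\mid\mH_t,\tilde\vgamma)$, and plays a set $A_t\in\mA$ that maximizes $\sum_{i\in A}\tilde\theta_{t,i}$. The two draws together sample the marginal posterior of $\vthe$. Thus, given $\mH_t$, the sample $\tilde\vthe_t$ has the same law as $\vthe$, and $(\tilde\vthe_t,A_t)$ is independent of $\vthe$.

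\textbf{Existing approaches.}
The \emph{information-theoretic} proof of \citet{wan} derives three posteriors, bounds the regret of a round by mutual information, splits that information by the chain rule, and bounds the two parts separately.\footnote{Our numbering refers to the arXiv text of February 2022. The proof of Lemma~1 there replaces $\E_t[\mathbf 1\{i\in A_t\}(\tilde\theta_{t,i}-\theta_i)]$ by $\mathbb P_t(i\in A_t)\,\E_t[\tilde\theta_{t,i}-\theta_i]$, where the subscript $t$ denotes conditioning on $\mH_t$. This step needs repair, since $A_t$ depends on $\tilde\vthe_t$ and the second expression is zero. Our proof does not use it.}

The simplest alternative we know is the \emph{variance decomposition} of \citet{hong}. \citet{aouali} apply it to a model that covers the case $K=1$ of \eqref{eq:model}. It derives the posteriors at both levels, applies the law of total variance, and runs an elliptical potential argument for each level. Table~\ref{tab} compares these routes with ours.

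\begin{table}[h]
\centering
\caption{What each route needs in order to separate the two terms.}\label{tab}
\small
\begin{tabular}{lccc}
\toprule
 & Information-theoretic & Variance decomposition & This paper\\
\midrule
Posteriors computed & $\vthe|\mH$, \ $\vgamma|\mH$, \ $\vthe|\vgamma,\mH$ & $\vgamma|\mH$, \ $\vthe|\vgamma,\mH$ & $\vthe|\mH$ (precision only)\\
Separation & chain rule & law of total variance & determinant identity\\
Telescoping arguments & two & two & one\\
\bottomrule
\end{tabular}
\end{table}

\section{Theory}

We keep the normalization of \citet{wan}.

\textbf{Assumption 1.} $\|\vx_i\|_2\le1$ for every $i\in[N]$.

Their second assumption, that the variance parameters are bounded, is needed only to pass to $\tilde O$ notation. Let $\lambda$ be the largest eigenvalue of $\Sigma_{\vgamma}$, and put
\[
v=\lambda+\sigma_1^2,\qquad
\kappa=\frac{v}{\log(1+v/\sigma_2^2)},\qquad
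L_\gamma=\log\Big(1+\frac{N\lambda}{\sigma_1^2+\sigma_2^2/T}\Big),\qquad
L_\theta=\log\Big(1+\frac{\sigma_1^2}{\sigma_2^2}T\Big).
\]

\begin{theorem}[Semi-bandits]\label{thm}
Under model \eqref{eq:model} and Assumption 1, for every $T\ge1$, \MTSS{} satisfies
\begin{equation}\label{eq:ours}
BR(T)\le c_0\sqrt{KT\,(KdL_\gamma+NL_\theta)},\qquad c_0=\sqrt{4\kappa\log(\sqrt2N)}.
\end{equation}
In particular, with $c_1=4\sqrt{(\kappa/2)\log(4NT^2)}$,
\begin{equation}\label{eq:theirs}
BR(T)\le c_1K\sqrt{TdL_\gamma}+c_1\sqrt{NTKL_\theta}+K\sqrt{2v/N}
=\tilde O\big(K\sqrt{Td}+\sqrt{NTK}\big).
\end{equation}
\end{theorem}

Inequality \eqref{eq:theirs} is Theorem~2 of \citet{wan}. Both of the properties they emphasize are retained: the cost of learning $\vgamma$ depends on $N$ only through logarithms, and the term of order $\sqrt{NTK}$ vanishes as $\sigma_1\to0$.

\begin{remark}
Their displayed theorem has $\sigma_1^2/\sigma_2$ in $L_\theta$, whereas their Lemma~3, which supplies this term, has $\sigma_1^2/\sigma_2^2$. The former is a misprint and cannot hold literally. Take $N=8$, $K=T=d=1$, all singleton actions, $\vx_i=0$, $\sigma_1=\sigma_2=\sigma$ and $\Sigma_{\vgamma}=\sigma^3$. As $\sigma\to0$ the misprinted bound is $\sigma/2+o(\sigma)$, while $BR(1)\ge\E\max(\theta_1,\theta_2)=\sigma/\sqrt\pi$.
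\end{remark}

\begin{remark}
Their Theorem~1 is a preparatory statement that assumes a per-round regret bound in terms of $\sqrt{I_t(\vthe;A_t,\boldsymbol Y_t)}$, where $I_t$ is mutual information given $\mH_t$. It follows at once from $I_t(\vthe;\cdot)\le I_t(\vgamma;\cdot)+I_t(\vthe;\cdot\mid\vgamma)$ and $\sqrt{a+b}\le\sqrt a+\sqrt b$, as they show. We neither use it nor claim to shorten it.
\end{remark}

\section{Related Work}

\textbf{Bayes regret of Thompson sampling.}
The use of probability matching goes back to \citet{russo}. Our Lemma~\ref{lem:regret} is the argument of \citet[Theorem~3.1]{takeno}, applied to sets of items, with their tail estimate replaced by the textbook exponential-moment bound for a maximum \citep[Section~2.5]{blm}. Comparing a variance with its logarithm and telescoping a determinant are also standard \citep{srinivas,abbasi}.

\textbf{Correlated semi-bandits.}
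We take from \citet{wen} the device of paying for $K$ simultaneous pulls with a $K$th power of a determinant. Applied to the whole determinant in model \eqref{eq:model}, it gives $K\sqrt{NT}$ in place of $\sqrt{NTK}$. The bound of \citet{sandberg} likewise multiplies the whole information gain by a quantity that can be of order $K$. \citet{kakaria} treat a prior covariance that is diagonal plus low rank, and bound its log-determinant by a sum of two terms. They do so after telescoping, when the loss in $K$ already multiplies both terms. Our step is to factorize exactly, before telescoping. We have not seen it used for this purpose, although the determinant identity behind it is classical.

\textbf{Hierarchical bandits.}
The information-theoretic route builds on \citet{lu} and is also used by \citet{basu}. For one action per round, the bound of \citet{aouali} already contains both $L_\gamma$ and $L_\theta$, with a factor $1+\sigma_1^2/\sigma_2^2$ in the coefficient of $L_\gamma$. \citet{hong} also treat concurrent tasks, by an additional argument, and \citet{guan} sharpen their bounds and study multi-task semi-bandits.

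\section{Discussion}

The two terms in the regret of \MTSS{} are the two factors of one determinant. In hindsight, $P$ measures what has been learned about the items given $\vgamma$, and $G$ measures what has been learned about $\vgamma$. The proof is short because it never has to establish either interpretation. Like the original theorem, it concerns exact posterior sampling in the Gaussian model. We do not claim that the dependence on $K$ in the first term is optimal; in a related parallel setting, \citet{iwazaki} make the cost of the batch size additive.

\appendix

\section{Preliminary and Definitions}\label{app:prelim}

Let $b_i=\Sigma_{\vgamma}^{1/2}\vx_i$, so that $\|b_i\|_2^2\le\lambda$, and let $B$ be the $N\times d$ matrix with rows $b_i^\top$. By \eqref{eq:model}, $\vthe$ is Gaussian with covariance
\[
S=\sigma_1^2I+BB^\top .
\]
Let $n_t\in\mathbb Z_{\ge0}^N$ count the pulls of each item before round $t$, and write $D(n)=\sigma_2^{-2}\diag(n)$. The action probabilities depend only on past data, so the likelihood of $\vthe$ is proportional to $\prod_{l<t}\prod_{i\in A_l}e^{-(Y_{i,l}-\theta_i)^2/(2\sigma_2^2)}$. Hence $\vthe\mid\mH_t$ is Gaussian with covariance $(S^{-1}+D(n_t))^{-1}\preceq S$. We denote the posterior mean and variance of $\theta_i$ by $\mu_{t,i}$ and $s_{t,i}^2$, so that $0<s_{t,i}^2\le S_{ii}\le v$.

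\textbf{Matrix determinant lemma.} For an invertible $M\in\mathbb R^{N\times N}$ and $U,V\in\mathbb R^{N\times r}$,
\begin{equation}\label{eq:mdl}
\det(M+UV^\top)=\det(M)\det(I_r+V^\top M^{-1}U).
\end{equation}

\section{Main Proof}\label{app:main}

\textbf{Roadmap:} \emph{Lemma~\ref{lem:regret} reduces the regret to the posterior variances of the pulled items. Lemma~\ref{lem:potential} bounds those variances along every trajectory. Both are proved in Appendix~\ref{app:lemmas}.}

\begin{lemma}\label{lem:regret}
Let $W=\sum_{t=1}^T\sum_{i\in A_t}s_{t,i}^2$. Then $BR(T)\le\sqrt{4KT\log(\sqrt2N)\,\E W}$.
\end{lemma}

\begin{lemma}\label{lem:potential}
For any $A_1,\dots,A_T\in\mA$,
\[
\sum_{t=1}^T\sum_{i\in A_t}\log\big(1+s_{t,i}^2/\sigma_2^2\big)\le KdL_\gamma+NL_\theta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
By concavity, $x\le\kappa\log(1+x/\sigma_2^2)$ on $[0,v]$. Lemma~\ref{lem:potential} therefore gives $W\le\kappa(KdL_\gamma+NL_\theta)$, and Lemma~\ref{lem:regret} gives \eqref{eq:ours}. Since $c_0\le c_1$ and $\sqrt{a+b}\le\sqrt a+\sqrt b$, \eqref{eq:theirs} follows.
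\end{proof}

\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof for Lemma~\ref{lem:regret}}

\begin{proof}
Given $\mH_t$, the sample $\tilde\vthe_t$ has the law of $\vthe$, and $A_t$ is independent of $\vthe$. These two facts give, respectively,
\[
\E\max_{A\in\mA}\sum_{i\in A}\theta_i=\E\sum_{i\in A_t}\tilde\theta_{t,i},
\qquad
\E\sum_{i\in A_t}\theta_i=\E\sum_{i\in A_t}\mu_{t,i}.
\]
Put $Z_{t,i}=(\tilde\theta_{t,i}-\mu_{t,i})/s_{t,i}$. By Cauchy--Schwarz and $|A_t|\le K$,
\[
BR(T)=\E\sum_{t=1}^T\sum_{i\in A_t}s_{t,i}Z_{t,i}
\le\sqrt{\E W}\,\Big(K\sum_{t=1}^T\E\max_{i\in[N]}Z_{t,i}^2\Big)^{1/2}.
\]
Each $Z_{t,i}$ is standard normal, so $\E e^{Z_{t,i}^2/4}=\sqrt2$. By Jensen's inequality,
\[
\E\max_{i\in[N]}Z_{t,i}^2\le4\log\sum_{i=1}^N\E e^{Z_{t,i}^2/4}=4\log(\sqrt2N).\qedhere
\]
\end{proof}

\subsection{Proof for Lemma~\ref{lem:potential}}

\begin{proof}
Let $F(n)=\det(I+SD(n))$, and let $e_i$ be the $i$th unit vector. We apply \eqref{eq:mdl} twice. First, one more pull of item $i$ adds $\sigma_2^{-2}Se_ie_i^\top$ to $I+SD$, and $(I+SD)^{-1}S=(S^{-1}+D)^{-1}$. Therefore
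\begin{equation}\label{eq:ratio}
\frac{F(n_t+e_i)}{F(n_t)}=1+\frac{s_{t,i}^2}{\sigma_2^2}.
\end{equation}
Second, $I+SD=(I+\sigma_1^2D)+B(DB)^\top$, where the first summand is diagonal. Therefore $F=PG$, with
\begin{equation}\label{eq:factor}
P(n)=\prod_{i=1}^N\Big(1+\frac{\sigma_1^2}{\sigma_2^2}\,n(i)\Big),
\qquad
G(n)=\det\Big(I_d+\sum_{i=1}^N\frac{n(i)}{\sigma_2^2+\sigma_1^2n(i)}\,b_ib_i^\top\Big).
\end{equation}

Now multiply \eqref{eq:ratio} over $i\in A_t$. Distinct items change distinct factors of $P$, so the ratios $P(n_t+e_i)/P(n_t)$ multiply to exactly $P(n_{t+1})/P(n_t)$. The weight of $b_ib_i^\top$ in \eqref{eq:factor} increases with $n(i)$, so $G(n_t)\le G(n_t+e_i)\le G(n_{t+1})$ for $i\in A_t$. Since $|A_t|\le K$,
\[
\prod_{i\in A_t}\Big(1+\frac{s_{t,i}^2}{\sigma_2^2}\Big)
\le\frac{P(n_{t+1})\,G(n_{t+1})^K}{P(n_t)\,G(n_t)^K}.
\]
As $P(0)=G(0)=1$, the product of the right-hand sides over $t\le T$ is $P(n_{T+1})\,G(n_{T+1})^K$.

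Finally, no item is pulled more than $T$ times. Hence $\log P(n_{T+1})\le NL_\theta$, and each of the $d$ eigenvalues of the matrix in $G(n_{T+1})$ is at most $1+N\lambda T/(\sigma_2^2+\sigma_1^2T)=e^{L_\gamma}$. Taking logarithms completes the proof.
\end{proof}

\end{document}
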